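# PCA Duality Through Homogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Quan, Suykens and Patrinos recently described three difference-of-convex (DC) dual pairs for principal component analysis (PCA). They derive the pairs from Toland duality and from Lewis's formula for the conjugate of a function of singular values. We give a short proof that needs neither result. Once each variable is written as a length times a direction, all six problems take their directions from a single bilinear maximization, and their lengths from a scalar problem that is solved by inspection. Beyond elementary calculus, the proof uses only the singular value decomposition and the Cauchy–Schwarz inequality. It also identifies all six solution sets, and it applies to every nonzero data matrix.

## 1 Introduction

Principal component analysis (PCA) can be posed as an optimization problem in many ways. The choice matters in practice, because it determines which algorithms apply and whether the problem can be expressed through a kernel matrix.

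Recently, Quan, Suykens and Patrinos [5] studied these choices by means of difference-of-convex (DC) duality. Their main theorem [5, Theorem 3.1] arranges six formulations of PCA into three dual pairs. The last step of their proof is brief, but it rests on three general tools:

- Toland duality [7], which is proved in [5, Appendix B.1] from the biconjugation theorem and the equality case of the Fenchel–Young inequality;
- Lewis's conjugacy formula [4, Theorem 2.4], which relies on von Neumann's trace inequality;
- a table of conjugates of functions on $\mathbb{R}^n$.

Our aim is to remove these tools. The reason this is possible is that each of the six problems computes the norm of the map $W\mapsto XW$ or the norm of its adjoint, and these two norms are equal.

**Contributions.** This note does two things.

1. We prove [5, Theorem 3.1] from first principles, including the conjugates, strong duality, and the transfer of solutions through arbitrary subgradients in both directions. The whole argument is in Appendices A and B and invokes none of the references.
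2. The same argument shows that the three primal problems have the same minimizers up to a scale factor, and likewise the three dual problems. It also replaces the hypothesis $s\le\operatorname{rank}(X)$ by $X\neq0$.

**Related work.** The only earlier proof of the full theorem that we know is the one in [5]. The first pair was treated by Beck and Teboulle [2] for one component and by Tonin et al. [8] for several, in both cases through Toland duality.

Each ingredient of our proof is classical. Unconstrained eigenvalue principles of the form "half a squared norm minus a norm" go back to Auchmuty [1]. Conjugating a function of a norm by separating length from direction is standard [6, Theorem 15.3]. Exchanging two maxima is the usual proof that a map and its adjoint have equal norms, and a similar exchange underlies Toland's theorem. Journée et al. [3, Section 2] use this exchange for sparse PCA, and their Proposition 7 is essentially the calculation in our Fact A.1.

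Tudisco and Zhang [9, Theorem 1 and Corollary 1] prove a much broader spectral duality for homogeneous convex functions. They also use subgradients to pass from primal to dual vectors. What we add is the observation that these elementary devices settle all three PCA pairs at once.

## 2 Preliminaries

### 2.1 Notation

All matrices are real, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\|A\|_1$, $\|A\|_2$ and $\|A\|_\infty$ for the nuclear, Frobenius and spectral norms. These are the Schatten norms denoted by $S_1$, $S_2$ and $S_\infty$ in [5]. For each of them, any matrix can be written as $A=tU$ with a *length* $t\ge0$ and a *direction* $U$ of norm one.

The function $\delta$ on $[0,\infty)$ equals $0$ on $[0,1]$ and $+\infty$ elsewhere. Adding $\delta(\|A\|_p)$ to an objective thus imposes the constraint $\|A\|_p\le1$.

The conjugate of $f$ is $f^*(B)=\sup_A\{\langle A,B\rangle-f(A)\}$. By definition of the subdifferential, $B\in\partial f(A)$ means that $A$ attains this supremum.

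### 2.2 Difference-of-convex duality

Fix a data matrix $X\in\mathbb{R}^{N\times d}$ and a number of components $s\ge1$. The primal variable is $W\in\mathbb{R}^{d\times s}$ and the dual variable is $H\in\mathbb{R}^{N\times s}$.

**Definition 2.1 (DC dual pair).** Two problems form a *DC dual pair* if they have the following properties.

**(i) Conjugacy.** For some convex, closed and proper functions $G$ and $F$, the problems are

$$
\operatorname*{minimize}_{W}\; G(W)-F(XW), \tag{P}
$$

$$
\operatorname*{minimize}_{H}\; F^*(H)-G^*(X^\top H). \tag{D}
$$

**(ii) Strong duality.** Their optimal values agree.

**(iii) Transfer of solutions.** If $W^\star$ solves (P), then every element of $\partial F(XW^\star)$ solves (D). If $H^\star$ solves (D), then every element of $\partial G^*(X^\top H^\star)$ solves (P).

In [5], properties (ii) and (iii) are supplied by Toland's theorem. We count them as part of the claim and prove them directly.

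## 3 Principal Component Analysis

We first state the theorem of [5], and then describe the structure behind it.

### 3.1 DC dual formulations

**Theorem 3.1 (PCA DC pairs).** *Let $X\neq0$, which holds in particular if $1\le s\le\operatorname{rank}(X)$. Then each row of Figure 1 is a DC dual pair. Furthermore, (l) and (n) have the same set of minimizers, and so do (o) and (q).*

$$
\begin{array}{llcll}
\text{(l)} & \displaystyle\min_{\|W\|_\infty\le1}\; -\tfrac12\|XW\|_2^2
&\quad\Longleftrightarrow\quad&
\text{(m)} & \displaystyle\min_{H}\; \tfrac12\|H\|_2^2-\|X^\top H\|_1\\[3ex]
\text{(n)} & \displaystyle\min_{\|W\|_\infty\le1}\; -\|XW\|_2
&\quad\Longleftrightarrow\quad&
\text{(o)} & \displaystyle\min_{\|H\|_2\le1}\; -\|X^\top H\|_1\\[3ex]
\text{(p)} & \displaystyle\min_{W}\; \tfrac12\|W\|_\infty^2-\|XW\|_2
&\quad\Longleftrightarrow\quad&
\text{(q)} & \displaystyle\min_{\|H\|_2\le1}\; -\tfrac12\|X^\top H\|_1^2
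\end{array}
$$

*Figure 1: The three pairs, labeled as in [5].*

### 3.2 Directions and lengths

Every objective in Figure 1 has one of the two forms

$$
\alpha(\|W\|_\infty)-\beta(\|XW\|_2),\qquad \alpha(\|H\|_2)-\beta(\|X^\top H\|_1). \tag{1}
$$

Only three choices of the scalar functions $(\alpha,\beta)$ occur. Table 1 lists them.

$$
\begin{array}{cc|cc|ccc}
\text{in }W & \text{in }H & \alpha(t) & \beta(t) & \text{length }t^\star & \text{value} & \text{slope }\beta'(ct^\star)\\ \hline
\text{(l)} & \text{(q)} & \delta(t) & t^2/2 & 1 & -c^2/2 & c\\
\text{(n)} & \text{(o)} & \delta(t) & t & 1 & -c & 1\\
\text{(p)} & \text{(m)} & t^2/2 & t & c & -c^2/2 & 1
\end{array}
$$

*Table 1: The six problems grouped by $(\alpha,\beta)$. The partner of a problem in Figure 1 lies in the other column, with the first and third rows exchanged.*

The constant in the table is

$$
c=\max\{\langle XU,V\rangle : U\in\mathbb{R}^{d\times s},\ V\in\mathbb{R}^{N\times s},\ \|U\|_\infty=\|V\|_2=1\}. \tag{2}
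$$

The maximum exists by compactness, and $c>0$ when $X\ne0$. Let $\mathcal U$ and $\mathcal V$ be the sets of first and second components of the maximizing pairs $(U,V)$.

**Proposition 3.2 (Solution sets).** *Let $X\ne0$. Each problem has the optimal value shown in Table 1. Its set of minimizers is $t^\star\mathcal U$ if its variable is $W$, and $t^\star\mathcal V$ if its variable is $H$.*

Once the conjugates are computed, Theorem 3.1 can be read from the table. Strong duality holds because partners have equal values. Solutions transfer because the slope of each problem equals the length of its partner. The details are in Appendix B.

**Remark 3.3.** It is known that $c^2=\sum_{i=1}^s\sigma_i(X)^2$ for $s\le\operatorname{rank}(X)$, where $\sigma_i(X)$ is the $i$th largest singular value [5, Proposition 3.2]. The proof does not need this formula.

## 4 Limitations

The argument requires $G$ and $F$ to be functions of a norm. It therefore does not replace Toland duality in general, and it does not cover the robust PCA pair of [5, Section 4]. Like the theorem it proves, it concerns global minimizers and says nothing about the convergence of algorithms.

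## 5 Conclusion and future outlook

The three DC dual pairs for PCA come from one bilinear problem, and they differ only in how they fix the length of a solution. Separating length from direction proves the theorem without biconjugation, Toland duality or the theory of spectral functions. The experiments in [5] show that first-order methods run at very different speeds on these formulations. It would be interesting to know how much of this difference is explained by the scalar functions $\alpha$ and $\beta$ alone.

## A Facts about norms

In this appendix, $(p,q)$ is one of $(2,2)$, $(\infty,1)$ and $(1,\infty)$.

**Fact A.1 (Dual norms).** *For every matrix $B$, we have $\max_{\|U\|_p=1}\langle U,B\rangle=\|B\|_q$.*

*Proof.* The case $B=0$ is trivial, and the case $(2,2)$ is the Cauchy–Schwarz inequality. For the other two cases, let $W$ and $Y$ be nonzero matrices of the same size. A compact singular value decomposition $Y=\sum_i\sigma_iu_iv_i^\top$ gives

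$$
\langle W,Y\rangle=\sum_i\sigma_i\,u_i^\top Wv_i\le\|W\|_\infty\|Y\|_1 .
$$

Given $Y$, equality holds for $W=\sum_iu_iv_i^\top$, which has $\|W\|_\infty=1$. Given $W$, equality holds for $Y=uv^\top$, where $u,v$ are leading unit singular vectors of $W$. This $Y$ has $\|Y\|_1=1$. ∎

For a function $h$ on $[0,\infty)$ and $r\geq 0$, put $h^+(r)=\sup_{t\ge0}\{rt-h(t)\}$. We need three instances, all immediate:

$$
\sup_{t\ge0}\{rt-\delta(t)\}=r,\qquad
\sup_{t\ge0}\{rt-t\}=\delta(r),\qquad
\sup_{t\ge0}\{rt-\tfrac12t^2\}=\tfrac12r^2. \tag{3}
$$

**Fact A.2 (Functions of a norm).** *Let $f=h(\|\cdot\|_p)$, where $h(t)$ is $\delta(t)$, $t$ or $t^2/2$.*

*(a) The conjugate of $f$ is $h^+(\|\cdot\|_q)$.*

*(b) If $h\ne\delta$ and $A\neq0$, then every $B\in\partial f(A)$ has the form $B=h'(\|A\|_p)\,Z$ with $\|Z\|_q=1$ and $\langle A,Z\rangle=\|A\|_p$.*

*Proof.* Write $A=tU$ with $t\ge0$ and $\|U\|_p=1$. Then

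$$
\langle A,B\rangle-f(A)=t\langle U,B\rangle-h(t).
$$

Taking the supremum over $U$ by Fact A.1, and then over $t$, gives (a).

In (b), the pair $(t,U)$ maximizes this expression and $t>0$. Optimality in $U$ gives $\langle U,B\rangle=\|B\|_q$. Optimality in $t$ gives $\langle U,B\rangle=h'(t)$, which is positive. Hence $Z=B/h'(t)$ has the required properties. ∎

## B Missing proofs

### B.1 Proof of Proposition 3.2

*Proof.* Recall that $\langle XU,V\rangle=\langle U,X^\top V\rangle$. In (2), we may maximize first over $V$ or first over $U$. By Fact A.1, the two orders give

$$
c=\max_{\|U\|_\infty=1}\|XU\|_2=\max_{\|V\|_2=1}\|X^\top V\|_1, \tag{4}
$$

and these two maxima are attained exactly on $\mathcal U$ and $\mathcal V$, respectively.

Substitute $W=tU$ or $H=tV$ in (1), with $t\ge0$ and $\|U\|_\infty=\|V\|_2=1$. Since $\beta$ is strictly increasing on $[0,\infty)$, equation (4) shows that the objective is at least $\alpha(t)-\beta(ct)$. For a feasible length $t>0$, equality holds exactly when $U\in\mathcal U$, respectively $V\in\mathcal V$.

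It remains to minimize $\alpha(t)-\beta(ct)$. The three rows of Table 1 give

$$
\min_{0\le t\le1}\,-\tfrac12c^2t^2,\qquad
\min_{0\le t\le1}\,-ct,\qquad
\min_{t\ge0}\,\tfrac12(t-c)^2-\tfrac12c^2 .
$$

As $c>0$, the unique minimizers are $1$, $1$ and $c$. The corresponding values are $-c^2/2$, $-c$ and $-c^2/2$. ∎

### B.2 Proof of Theorem 3.1

*Proof.* We verify the three properties of Definition 2.1.

**(i)** The problems (l), (n) and (p) have the form (P) with $G=\alpha(\|\cdot\|_\infty)$ and $F=\beta(\|\cdot\|_2)$, which is the choice made in [5]. Each of these functions is a norm, half a squared norm, or the indicator of a closed ball. Each is therefore convex, closed and proper. By Fact A.2(a), the objective of (D) is

$$
\beta^+(\|H\|_2)-\alpha^+(\|X^\top H\|_1).
$$

By (3), this is the objective of (m), (o) and (q), respectively.

**(ii)** By Proposition 3.2, the problems (n) and (o) have value $-c$, and the other four have value $-c^2/2$.

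**(iii)** Take a minimizer of any of the six problems, and let $\beta$ and $t^\star$ be the entries in its row of Table 1.

If the problem is primal, then $F=\beta(\|\cdot\|_2)$, and the minimizer is $W^\star=t^\star U$ with $U\in\mathcal U$. Thus $\|XW^\star\|_2=ct^\star>0$. By Fact A.2(b), every element of $\partial F(XW^\star)$ equals $\beta'(ct^\star)V$ with $\|V\|_2=1$ and $\langle XU,V\rangle=c$. The pair $(U,V)$ then attains (2), so $V\in\mathcal V$.

If the problem is dual, then $G^*=\beta(\|\cdot\|_1)$, and the minimizer is $H^\star=t^\star V$ with $V\in\mathcal V$. Thus $\|X^\top H^\star\|_1=ct^\star>0$. By Fact A.2(b), every element of $\partial G^*(X^\top H^\star)$ equals $\beta'(ct^\star)U$ with $\|U\|_\infty=1$ and $\langle XU,V\rangle=c$, so $U\in\mathcal U$.

In both cases, the subgradient has an optimal direction for the partner problem. Its length $\beta'(ct^\star)$ is $c$, $1$, $1$ in the three rows of Table 1, and these are the optimal lengths of the partners. By Proposition 3.2, it solves the partner problem.

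Finally, Proposition 3.2 shows that (l) and (n) both have solution set $\mathcal U$, and that (o) and (q) both have solution set $\mathcal V$. ∎
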